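# How Far Must Walk States Reach? Tight Bounds for Spectra, Distances and $k$-WL

Claude

*Autonomous unpublished manuscript*

## Abstract

Walk-state message passing, introduced by Bai et al., refines tuples obtained from walks of length $\ell$ by $t$ steps of local closure. It is designed to do without spectral encodings, all-pairs distances and dense Weisfeiler–Lehman (WL) refinement. We ask how large the *reach* $\ell+t$ must be for the model to recover each of these by itself. For $n$-node graphs of tree-length at most $\lambda$, with $6\le\lambda\le n/\log^2 n$, we determine all three answers for the ordered model up to constant factors. The spectrum needs reach $\Theta(\lambda)$, and triplet states suffice. Shortest-path distance profiles need reach $\Theta(\lambda\log n)$. Matching $k$-FWL, for any fixed $k\ge2$, needs reach $\Theta(\sqrt{\lambda n})$. The upper bounds hold even when the diameter far exceeds the reach. The lower bounds also cover the sorted states of the default L2GNN.

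## 1 Introduction

Local higher-order graph networks save computation by keeping only tuples of nearby nodes. In the framework of Bai et al. [1], the tuples start as non-backtracking walks of length $\ell$ and are expanded by $t$ closure steps. Their default model, L2GNN, has $\ell=2$ and $t=1$. They compare it with random-walk and Laplacian encodings, with a variant that receives shortest-path distance (SPD) profiles, and with global 3-WL.

Long cycles show that no fixed choice of $\ell$ and $t$ replaces these global tools on all graphs. This leaves open what happens in a large graph without large holes. Messages can cross such a graph, although no single state can hold two distant nodes. We therefore ask: *how much walk length and closure depth does each kind of graph-wide information cost?* We measure holes by the tree-length $\lambda$. Our **contributions** are three matching pairs of bounds.

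- **Spectra cost $\Theta(\lambda)$.** Triplets with closure depth $O(\lambda)$ determine the spectrum, and the return probabilities of every length at every node. The size, degree and diameter of the graph play no role.
- **Distances cost $\Theta(\lambda\log n)$.** Walk length $2\log n+4$ suffices for SPD profiles. Walk length $\log n-O(1)$ is necessary unless the reach is nearly linear in $n$.
- **Global WL costs $\Theta(\sqrt{\lambda n})$.** Above this threshold, walk length and closure depth can be exchanged along the curve $\ell(\ell+t)=\Theta(n)$.

## 2 Preliminary concepts

### 2.1 The basic notation

Graphs are finite, simple and connected, and may have node labels. Logarithms are to base 2. We write $d$ for distance, $B(x,r)$ for the closed ball, $\mathcal N(x)$ for the neighborhood and $\{\!\{\cdot\}\!\}$ for a multiset. The tuple $\mathbf v_{(i\to s)}$ is $\mathbf v$ with its $i$-th entry replaced by $s$. The *span* of a tuple or set is the least number of edges in a connected subgraph containing it.

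The *tree-length* of $G$ is the least $\lambda$ for which $G$ has a tree decomposition whose bags have diameter at most $\lambda$, measured in $G$ [6]. Bags may be arbitrarily large. Bounded tree-length is equivalent to bounded quasi-isometry to a tree [2].

Let $\mathcal G(n,\lambda)$ be the class of graphs with at most $n$ nodes and tree-length at most $\lambda$, other than trees. We omit trees because they may have no non-backtracking walk of length $\ell$, and 1-WL already identifies them.

The *SPD profile* of a node $x$ is the sequence $(|\{u:d(u,x)=j\}|)_{j\ge0}$. The SPD profile of a graph is the multiset of its node profiles.

### 2.2 The Weisfeiler–Lehman test

We follow the convention of [1], in which $k$-FWL matches $(k+1)$-WL. We use two known facts for $k\ge2$.

1. Two graphs are $k$-FWL-equivalent exactly when Duplicator wins the bijective game with $k+1$ pebble pairs [3, 9]. In each round Spoiler lifts a pair, Duplicator chooses a bijection $f$ between the node sets, and Spoiler places the pair on some $x$ and $f(x)$. Duplicator must keep the pebbled map a partial isomorphism.
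2. $k$-FWL-equivalent graphs receive equally many homomorphisms from each graph of treewidth at most $k$ [5, 7].

## 3 Related work

**Local higher-order tests.** The closest earlier result is due to Zhou et al. [19]. They restrict 2-FWL to pairs at bounded distance, and prove that the resulting hierarchy is strict and lies strictly below 2-FWL. Other sparse hierarchies bound the number of components in a state [12, 18]. Bai et al. [1] show that L2GNN separates a 3-WL-equivalent pair and that its fully global ordered variant simulates 3-FWL. We determine, on graphs of given geometry, the scale at which a local test recovers global information.

**Spectra and distances.** Global refinements of node pairs are known to determine spectral invariants [15]. Loukas [11] bounds the depth and width needed to compute quantities such as the diameter. We leave depth and width unrestricted and bound the states instead.

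**Techniques.** Lemma 4.2 adapts the layering argument of Dourisboure and Gavoille [6]. The spectral bound is suggested by the Muller–Schupp connection between tree-like geometry and context-free closed walks [13]. Our naming of functions by few coordinates comes from recursive teaching and partial identification [17, 20]. Cutting at thin distance layers is classical [10].

The lower bounds use CFI graphs [3], robber strategies [4] and a counting argument of Roberson [16]. Their shapes are modeled on the parallel paths [14] and disjointness gadgets [8] of distributed computing.

## 4 Method

### 4.1 The walk-state test

Fix $\ell\ge2$ and $t\ge0$. Let $\mathcal T^0$ be the set of non-backtracking walks $(v_1,\dots,v_{\ell+1})$, and let $\mathcal S(\mathbf v)=\bigcup_i\mathcal N(v_i)$. We apply the closure rule that [1] gives for triplets to every $\ell$:

$$\mathcal T^{j+1}=\mathcal T^j\cup\{\mathbf v_{(i\to s)}:\mathbf v\in\mathcal T^j,\ 1\le i\le\ell+1,\ s\in\mathcal S(\mathbf v)\}.$$

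The *states* are the members of $\mathcal T^t$. Each has span at most $\ell+t$. Complete-bundle filtering keeps the candidates

$$\mathcal S^\star(\mathbf v)=\{s\in\mathcal S(\mathbf v):\mathbf v_{(i\to s)}\in\mathcal T^t\text{ for all }i\}.$$

The initial color $c^{(0)}(\mathbf v)$ records the labels, equalities and adjacencies of the entries. The update is

$$c^{(q+1)}(\mathbf v)=\Big(c^{(q)}(\mathbf v),\ \{\!\{(c^{(q)}(\mathbf v_{(i\to s)}))_{i=1}^{\ell+1}:s\in\mathcal S^\star(\mathbf v)\}\!\}\Big).$$

The stable color $c(\mathbf v)$ is the sequence of all these colors. The readout is the multiset of stable colors. We call this test $\mathrm W(\ell,t)$. It is the local ordered model of [1] with injective layers. The *sorted variant*, which is the default in [1], replaces both states and replacement vectors by multisets.

The test *determines* an invariant on a class if graphs of the class with equal readouts have equal values of the invariant. The *reach* of the invariant is the least $\ell+t$ for which this holds.

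### 4.2 The visible functions

Fix an integer $\sigma\ge1$. A nonempty tuple is *small* if it has at most $\ell+1$ entries and span at most $\sigma$. We define its color by padding it with copies of its first entry. A function of a graph in $\mathcal G(n,\lambda)$ and a small tuple of fixed length is *visible* if it depends only on the color of the tuple. Any function of visible functions is visible.

**Lemma 4.1 (Local calculus).** *If $t\ge2\ell+4\sigma+2$, then all padded small tuples are states, and the readout determines the multiset of node colors. The following functions are visible.*

- **(V1)** *The labels of the entries and the distances between them.*
- **(V2)** *The color of a tuple of at most $\ell+1$ entries obtained by selecting, reordering and repeating entries from at most $\ell$ positions.*
- **(V3)** *The function $(\mathbf x,z)\mapsto\{\!\{c(\mathbf x,z'):z'\in\mathcal N(z)\}\!\}$, for nonempty $\mathbf x$.*
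- **(V4)** *The function $\mathbf x\mapsto\{\!\{c(\mathbf x,z):z\in B(x_i,\rho)\}\!\}$, on tuples with at most $\ell$ entries and span at most $\sigma-\rho$.*

### 4.3 The bottleneck inequality

Our upper bounds use tree-length only through the following inequality.

**Lemma 4.2 (Bottlenecks).** *Let $G$ have tree-length at most $\lambda$, and let $K\neq\emptyset$ be a node set of diameter at most $\delta$. Suppose that a walk from $x$ to $y$ stays at distance at least $h$ from $K$. If $|K|=1$ or $h>\lambda+\delta/2$, then*

$$d(x,y)\le d(x,K)+d(y,K)-2h+3\lambda .$$

### 4.4 The hard pairs

Let $\Gamma$ be a graph, and let $F$ be a connected subgraph of minimum degree at least two that misses some node of $\Gamma$. For $\chi:V(F)\to\mathbb F_2$, define an unlabeled graph $G_\chi$ with a *fiber* of nodes over each node $b$ of $\Gamma$.

- If $b\notin F$, the fiber is a single node.
- If $b\in F$, the fiber consists of the binary vectors indexed by the $F$-edges at $b$ whose sum is $\chi(b)$.

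Nodes over $b$ and $b'$ are adjacent if $bb'\in E(\Gamma)$ and, in case $bb'\in E(F)$, they agree in the coordinate $bb'$. Let $G_0$ correspond to $\chi=0$, and let $G_b$ correspond to the indicator of $b$.

Flipping the coordinates of the edges on an $F$-path from $b'$ to $b$ gives a fiber-preserving isomorphism $G_{b'}\to G_b$. It is the identity over nodes off the path. We write $G_1$ for any one of the graphs $G_b$.

Put $R=\ell+t+1$. Call $X\subseteq V(\Gamma)$ *legal* if $|X|\le\ell+4$ and its span is at most $R$. The empty set is legal. A *refuge* assigns to every legal $X$ a component $\beta(X)$ of $F-X$, so that $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$.

**Lemma 4.3 (Indistinguishable pairs).** *We have $\hom(F,G_0)>\hom(F,G_1)$. If a refuge exists, neither $\mathrm W(\ell,t)$ nor its sorted variant distinguishes $G_0$ from $G_1$.*

## 5 Theoretical properties

All proofs are in Appendix A.

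### 5.1 The upper bounds

Call a matrix $M=M(G)$ *local* if it is supported on the diagonal and the edges, and each such entry $M(a,b)$ is a fixed function of $\deg a$, $\deg b$ and whether $a=b$. The adjacency, Laplacian, normalized Laplacian and random-walk matrices are local.

**Proposition 5.1 (Spectra).** *In $\mathrm W(2,90\lambda)$ on $\mathcal G(n,\lambda)$, the color of a pair with $d(u,v)\le10\lambda$ determines $M^j(u,v)$ for every local $M$ and every $j\ge0$. In particular, the test determines the spectrum of $M$.*

The counted walks may travel arbitrarily far. We count each walk by its net number of crossings of a nearby cut, which gives a recursion involving only nearby pairs.

**Proposition 5.2 (Distances).** *For $\ell=2\lfloor\log n\rfloor+4$ and some $t=O(\lambda\log n)$, the color of a node in $\mathrm W(\ell,t)$ determines its SPD profile on $\mathcal G(n,\lambda)$.*

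A state cannot hold a distant source. However, at most $n$ distance functions occur on any ball, so about $\log n$ nearby nodes can stand in for the source.

**Proposition 5.3 (Global WL).** *Let $k\ge2$ and $\lambda\le L\le n$ be integers. For $\ell=(k+3)\lfloor n/L\rfloor$ and some $t=O(k(L+\lambda n/L))$, the test $\mathrm W(\ell,t)$ determines the $k$-FWL class on $\mathcal G(n,\lambda)$.*

### 5.2 The lower bounds

**Proposition 5.4 (Necessary reach).** *Let $n$ be sufficiently large and $6\le\lambda\le n/\log^2n$. The following hold on $\mathcal G(n,\lambda)$, both for $\mathrm W(\ell,t)$ and for its sorted variant.*

1. *Determining the adjacency spectrum requires $\ell+t\ge\lambda/2-3$.*
2. *Determining the SPD profile requires $\ell+t=\Omega(\lambda\log n)$. It also requires $\ell\ge\lfloor\log n\rfloor-5$ or $\ell+t=\Omega(n/\log n)$.*
3. *Determining the $2$-FWL class requires $\ell+t=\Omega(\sqrt{\lambda n})$ and $\ell(\ell+t)=\Omega(n)$.*

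Combining these propositions, with $L=\lceil\sqrt{\lambda n}\rceil$ in Proposition 5.3, gives our main result.

**Theorem 5.5 (The three prices of locality).** *Fix $k\ge2$. For sufficiently large $n$ and $6\le\lambda\le n/\log^2n$, the reach on $\mathcal G(n,\lambda)$ is as follows.*

| Invariant | Reach | Attained with walk length |
|---|---|---|
| Adjacency spectrum | $\Theta(\lambda)$ | $2$ |
| SPD profile | $\Theta(\lambda\log n)$ | $O(\log n)$ |
| $k$-FWL class | $\Theta(\sqrt{\lambda n})$ | $O(\sqrt{n/\lambda})$ |

For $\sqrt{\lambda n}\le L\le n$, Proposition 5.3 gives $\ell=O(n/L)$ and $t=O(L)$. The product bound of Proposition 5.4 is therefore tight throughout this range.

## 6 Conclusion

The three global resources that walk states avoid have different prices. On graphs of bounded tree-length, recovering them takes constant, logarithmic and square-root reach, respectively. In particular, on such graphs a fixed closure depth lets ordered triplets determine random-walk return probabilities of every length, whereas no fixed walk length and closure depth determine full SPD profiles.

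## A Additional material

### A.1 Proof of Lemma 4.1

**The domain.** Let $\mathbf w$ be an $(\ell+1)$-tuple of span at most $s$, where $s\ge1$. Since $G$ has a cycle, $\mathcal T^0\ne\emptyset$. Either $w_1$ starts a geodesic of length $\ell$, or all nodes are within distance $\ell$ of $w_1$. In both cases, at most $\ell$ closure steps produce a tuple with first entry $w_1$.

Move that coordinate along a closed walk of length between $2$ and $2s$ that visits every entry of $\mathbf w$. For each $i\ge2$, replace coordinate $i$ by $w_i$ just before the walk first steps onto $w_i$. This shows $\mathbf w\in\mathcal T^{2\ell+2s}$.

Hence all tuples of span at most $2\sigma+1$ are states, and $\mathcal S^\star=\mathcal S$ on tuples of span at most $2\sigma$. Initial colors identify the constant tuples, which proves the claim about the readout.

**Matching moves.** Let $\mathbf v,\mathbf v'$ have equal colors and spans at most $2\sigma$. Refinement stabilizes on any two finite graphs. So there is a bijection $f:\mathcal S(\mathbf v)\to\mathcal S(\mathbf v')$ with

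$$c(\mathbf v_{(i\to s)})=c(\mathbf v'_{(i\to f(s))})\quad\text{for all }i.$$

Taking $i\ne j$ shows that $f$ preserves equality and adjacency to the $j$-th entry. This proves (V3), even for span up to $2\sigma$ and for any moving coordinate.

**Distances.** Labels are part of the initial color. Moving one coordinate of a small tuple for $q\le\sigma$ steps keeps its span at most $2\sigma$. By matching moves repeatedly, the color determines the number of walks of length $q$ from one entry to another. It therefore determines their distance and the number of geodesics between them. This proves (V1).

**Substitution.** To copy entry $j$ into position $i\neq j$, move coordinate $i$ to a neighbor of $v_j$ and then to $v_j$. The matched moves perform the same copy in the other graph. An unused position can serve as a buffer, so copies realize every substitution in (V2).

**Balls.** By (V2) and (V3), $c(\mathbf x)$ determines the number of walks of length $q\le\rho$ from $x_i$ to nodes $z$ with a given color $c(\mathbf x,z)=\gamma$. Take $q$ to be the distance $d(x_i,z)$ specified by $\gamma$, and divide by the number of geodesics specified by $\gamma$. This counts those nodes and proves (V4). □

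### A.2 Proof of Lemma 4.2

Let $P$ be the given walk. Let $P_x,P_y$ be shortest paths from $x,y$ to $K$, and let $Q$ be a geodesic between their ends in $K$. The connected subgraphs $P$, $P_x\cup Q$ and $P_y$ intersect pairwise. By the Helly property of subtrees, one bag meets all three. Choose $a\in P_x\cup Q$ and $b\in P_y$ in that bag.

Since the bag meets $P$, both $a$ and $b$ are at distance at least $h-\lambda$ from $K$. If $|K|=1$, then $Q\subseteq P_x$. Otherwise $Q$ stays within distance $\delta/2<h-\lambda$ of $K$. In either case $a\in P_x$.

Thus $d(x,a)\le d(x,K)-h+\lambda$, and likewise $d(y,b)\le d(y,K)-h+\lambda$. Adding $d(a,b)\le\lambda$ gives the claim. □

### A.3 Proof of Proposition 5.1

Apply Lemma 4.1 with $\ell=2$ and $\sigma=21\lambda$. Degrees are visible by (V4), and hence so is $M$. We prove by induction on $j$ that $M^j(u,v)$ is visible when $d(u,v)\le10\lambda$. The case $j=0$ follows from (V1).

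If $d(u,v)<10\lambda$, apply (V2), (V4) and the induction hypothesis to

$$M^j(u,v)=\sum_{b\in B(v,1)}M^{j-1}(u,b)M(b,v).$$

It remains to treat $d(u,v)=10\lambda$.

**A nearby cut.** Let $Z$ be the component containing $v$ in the subgraph induced by $\{w:6\lambda\le d(u,w)\le10\lambda\}$. Put $K=\{b\in Z:d(u,b)=8\lambda\}$. Let $Y$ be the union of those components of $G[\{w:d(u,w)\ge8\lambda\}]$ that meet $K$. Then $u\notin Y$. The last $2\lambda$ edges of a geodesic from $u$ to $v$ show that $v\in Y$.

Suppose that $b'\in Y$ and $d(u,b')=8\lambda$. Lemma 4.2, applied to $\{u\}$ with $h=8\lambda$, gives $d(b,b')\le3\lambda$ for some $b\in K$. A geodesic between them stays in the annulus defining $Z$, so $b'\in K$. Hence the edges leaving $Y$ are exactly the edges $ab$ with $b\in K$ and $d(u,a)=8\lambda-1$.

For $b\in K$, apply Lemma 4.2 to a path in $Z$:

$$d(b,v)\le8\lambda+10\lambda-12\lambda+3\lambda=9\lambda.$$

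Both ends of every cut edge are therefore within distance $10\lambda$ of both $u$ and $v$.

Membership in $Z$ is visible on triples $(u,v,w)$ with $w\in B(u,10\lambda)$. Indeed, by (V1), (V3) and induction on $q$, the property that $w$ reaches $v$ within $q$ steps inside the annulus is visible.

**The crossing identity.** Let $\varphi$ be the indicator of $Y$, and let $\Phi=\operatorname{diag}(\varphi)$. Telescoping gives

$$M^j\Phi-\Phi M^j=\sum_{i=0}^{j-1}M^i(M\Phi-\Phi M)M^{j-1-i}.$$

Since $\varphi(v)-\varphi(u)=1$, the $(u,v)$ entry reads

$$M^j(u,v)=\sum_{i=0}^{j-1}\sum_{a}\sum_{b\in\mathcal N(a)}M^i(u,a)\,M(a,b)\,\big(\varphi(b)-\varphi(a)\big)\,M^{j-1-i}(b,v).$$

Only cut edges contribute, so we may restrict to $a\in B(u,8\lambda)$. The colors $c(u,v,a)$ and $c(u,v,b)$ determine whether $ab$ crosses the cut, and in which direction. For a crossing edge they determine the other three factors, by (V2) and the induction hypothesis. Sum over $b$ by (V3), and then over $a$ by (V4). This completes the induction.

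The node colors now determine $\operatorname{tr}M^j$ for all $j\ge0$, and hence the spectrum. □

### A.4 Proof of Proposition 5.2

Put $p=\lfloor\log n\rfloor$, $r=4\lambda$ and $B_x=B(x,r)$. Apply Lemma 4.1 with $\ell=2p+4$ and $\sigma=2r(2p+5)$. Every tuple below has at most $2p+5$ entries, all within distance $2r$ of one entry, so the size conditions of the lemma hold.

Consider a family that assigns to each node $x$ of each graph a multiset $\mathcal D_x$ of at most $n$ functions $B_x\to\mathbb N$. Call the family *exposed* if, for each $\mathbf a\in\mathbb N^{p+1}$, the count

$$\#\{f\in\mathcal D_x:f(\mathbf z)=\mathbf a\}$$

is a visible function of $(x,\mathbf z)$, for $\mathbf z\in B_x^{p+1}$. Counts include multiplicity. We identify a multiset with the formal sum of its members $[f]$.

**Step 1: naming.** We claim that an exposed family has a representation

$$\mathcal D_x=\sum_{i,\mathbf a}\ \sum_{\mathbf z\in B_x^p}\omega_{i,\mathbf a}(x,\mathbf z)\,\big[f_{i,\mathbf a}(x,\mathbf z,\cdot)\big],\tag{1}$$

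in which each weight $\omega_{i,\mathbf a}(x,\mathbf z)$ and each value $f_{i,\mathbf a}(x,\mathbf z,w)$ is visible.

Start with $\mathcal D_x^0=\mathcal D_x$, and suppose that $\mathcal D^i$ is exposed. A pair $(\mathbf z,\mathbf a)\in B_x^p\times\mathbb N^p$ is a *name* if exactly one distinct function $f\in\mathcal D^i_x$ has $f(\mathbf z)=\mathbf a$. Equivalently, for each $w\in B_x$ there is exactly one value $a'$ for which the count of $(\mathbf a,a')$ at $(\mathbf z,w)$ is positive.

By (V4), being a name is visible. So are the multiplicity of the named function $f$ and its value at $w$, which we take as $f_{i,\mathbf a}(x,\mathbf z,w)$. The number of names of $f$ equals

$$\#\{\mathbf z'\in B_x^p:(\mathbf z',f(\mathbf z'))\text{ is a name}\}.$$

This is visible by (V2) and $p$ applications of (V4). Let $\omega_{i,\mathbf a}(x,\mathbf z)$ be the multiplicity divided by this number. For non-names, set the weight and the function to zero.

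The $i$-th part of (1) is then exactly the multiset of named members of $\mathcal D_x^i$. Remove these to obtain $\mathcal D_x^{i+1}$. The counts for the removed part are sums of visible terms over $\mathbf z$, so $\mathcal D^{i+1}$ is exposed.

It remains to see that a nonempty $\mathcal D_x^i$ has a name. While several distinct functions remain, choose a point where they disagree. Keep those taking a least frequent value among the values that occur there. Each step at least halves the number of distinct functions, so $p$ steps suffice. The process thus exhausts $\mathcal D_x$ within $n$ stages, which proves (1).

**Step 2: transport.** Suppose that $d(u,y)=j$, $d(y,x)=r$ and $d(u,x)=j+r$. We claim that

$$d(u,w)=\min_{b\in B_y}\big(d(u,b)+d(b,w)\big)\qquad(w\in B_x).\tag{2}$$

Otherwise a geodesic from $u$ to $w$ avoids $B_y$. Extend it by a geodesic from $w$ to $x$. The extension has length at most $r$, and both its ends are at distance at least $r$ from $y$. The whole walk therefore stays at distance at least $2\lambda$ from $y$. Lemma 4.2 gives $d(u,x)\le j+r-\lambda$, a contradiction.

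**Step 3: induction on distance.** Let

$$\mathcal D_{x,j}=\{\!\{d(u,\cdot)|_{B_x}:d(u,x)=j\}\!\}.$$

We show that this family is exposed for every $j$. For $j<r$, this follows from (V1) and (V4).

Suppose that it is exposed for $j$. Given $y$ with $d(x,y)=r$ and $f:B_y\to\mathbb N$, define

$$\hat f(w)=\min_{b\in B_y}\big(f(b)+d(b,w)\big)\quad(w\in B_x),\qquad \nu(\hat f)=\#\{y':d(x,y')=r,\ \hat f(y')=j\}.$$

By (2),

$$\mathcal D_{x,j+r}=\sum_{y:\,d(x,y)=r}\ \ \sum_{f\in\mathcal D_{y,j}:\,f(x)=j+r}\frac{[\hat f]}{\nu(\hat f)}.$$

Indeed, a source $u$ at distance $j+r$ from $x$ occurs once for each of the $\nu(\hat f)\geq1$ nodes $y$ that lie on a geodesic from $u$ to $x$ at distance $r$ from $x$.

Substitute (1) for $\mathcal D_{y,j}$, and count the functions taking prescribed values on $\mathbf w\in B_x^{p+1}$. The resulting expression is built from visible functions by sums and minima over balls. It uses only the entries $(x,\mathbf w,y,\mathbf z,y',b)$, of which there are $2p+5$. By (V2) and (V4), the family is exposed for $j+r$.

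In particular, $|\mathcal D_{x,j}|$ is a visible function of $x$ for every $j$. □

### A.5 Proof of Proposition 5.3

Put $m=\lfloor n/L\rfloor$ and $\rho=12\lambda+L$. Apply Lemma 4.1 with $\ell=(k+3)m$ and $\sigma=(k+4)(\rho+6\lambda m)$.

**Cones.** A *cone* is a node set $C$ with a nonempty *base* $K\subseteq C$ such that $|K|\le m$, $K$ has diameter at most $6\lambda$, and every edge leaving $C$ has its inner end in $K$. Shortest paths from $C$ to $K$ stay in $C$. Write $C_j=\{x\in C:d(x,K)=j\}$.

By averaging, there is a least $i\in[6\lambda,6\lambda+L)$ with $|C_i|\le m$. Call $C_{<i}$ the *top* of the cone. *Link* two nodes of $C_i$ if their distance is at most $3\lambda$, and partition $C_i$ into the connected classes of this relation. We apply Lemma 4.2 to $K$ twice, with $\delta=6\lambda$.

- Taking $h=i$ shows that each component of $G[C_{\ge i}]$ meets $C_i$ in exactly one class.
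- Geodesics between linked nodes stay at distance at least $h=i-3\lambda/2>4\lambda$ from $K$. Thus each class has diameter at most $6\lambda$.

For a class $K'$, let $C'$ be the union of the components of $G[C_{\ge i}]$ that meet it. Every edge leaving $C'$ goes from $K'$ to $C_{i-1}$. So $(C',K')$ is a cone, which we call a *child*. The top and the children partition $C$, and no edge joins different children. Moreover,

$$C'=\{x\in V(G):d(x,K)=d(x,K')+d(K',K)\}.\tag{3}$$

For one inclusion, every path from $C'$ to $K$ passes through $K'$, whose nodes are all at distance $i$ from $K$. For the other, the equality implies that a shortest path from $K'$ to $x$ stays at distance at least $i$ from $K$. Such a path cannot leave $C'$.

Let $G,H\in\mathcal G(n,\lambda)$ have equal readouts, and choose nodes $v,v^*$ of equal color. Decompose the graphs recursively, starting from $(V(G),\{v\})$ and $(V(H),\{v^*\})$. A *code* of a cone is an enumeration of its base followed by an enumeration of its parent's base. The root counts as its own parent, so (3) also describes the root.

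**Claim.** *Suppose that cones $C$ of $G$ and $C^*$ of $H$ have codes with the same two lengths and the same color. Then Duplicator wins the $(k+1)$-pebble game on $G[C]$ and $H[C^*]$, even if each pair of corresponding base nodes receives its own new label.*

Applied to the roots, the claim proves the proposition. We prove it by induction on $|C|$.

By (3) and (V1), the property $x\in C_j$ is visible from the code and $x$. For $j<6\lambda+L$, the layer $C_j$ lies in the ball of radius $\rho$ around the first code entry. By (V4), these layers have the same sizes in both cones. Both cones therefore select the same $i$.

**The invariant.** Duplicator maintains tuples $\mathbf z,\mathbf z^*$ of equal color. They consist of the codes, the pebbled top nodes, and one enumeration of the base of each child that contains a pebble. This matches the occupied children of $C$ with those of $C^*$. By (V2), matched children have codes of equal color, so the induction hypothesis applies to them. Duplicator keeps the pebbles in each matched pair in a winning position of that smaller game.

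These tuples consist of at most $k+3$ blocks. Each block has at most $m$ entries, has span at most $6\lambda m$, and comes within distance $\rho$ of the first entry. The size conditions of Lemma 4.1 therefore hold in what follows.

The invariant gives a partial isomorphism. Relations within the top are preserved by (V1), and relations within a child are preserved by the smaller game. An edge between the top and a child ends in the child's base. The smaller game respects the enumeration of that base, so (V1) handles these edges too.

**The bijection.** When Spoiler lifts a pebble, delete any block that is no longer needed, using (V2). At most $k$ blocks remain besides the code. Duplicator defines her bijection in three parts.

On the top, (V4) gives a bijection preserving the color of $(\mathbf z,x)$. On occupied children, she follows the smaller games.

To an unoccupied child with base $K'$, assign the *type* consisting of $|K'|$ and

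$$\{\!\{c(\mathbf z,\mathbf e):\mathbf e\text{ enumerates }K'\}\!\},$$

using $\mathbf z^*$ in $H$. By (V2), two children with equal base size that share one such color have the same type.

It is visible whether $\mathbf e$ enumerates the base of an unoccupied child. Its entries must be distinct nodes of $C_i$, connected under links, linked to no other node of $C_i$, and disjoint from the occupied bases.

Every such enumeration has $e_1\in B(z_1,\rho)$ and all other entries in $B(e_1,6\lambda)$. Repeated use of (V4) shows that, for each length, the colors of these enumerations form the same multiset in both graphs. Hence each type occurs equally often.

Duplicator matches unoccupied children of equal type and chooses enumerations of equal color. On each matched pair she uses the opening bijection of the smaller game. Wherever Spoiler places the pebble, the invariant is restored. □

### A.6 Proof of Lemma 4.3

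**Homomorphism counts.** Fix a homomorphism $g:F\to\Gamma$. Its lifts to $G_\chi$ are the solutions of a linear system over $\mathbb F_2$. The coefficient matrix does not depend on $\chi$, and the system is homogeneous for $\chi=0$. So $g$ has at least as many lifts to $G_0$ as to $G_1$.

The inclusion $F\to\Gamma$ lifts to $G_0$. It does not lift to $G_1$, since summing its node equations would give $0=1$. This proves the strict inequality.

**Good pairs.** Let $\mathbf x$ in $G_0$ and $\mathbf y$ in $G_1$ lie over the same tuple of $\Gamma$, whose set of entries $X$ is legal. Call $(\mathbf x,\mathbf y)$ *good* if there are $b\in\beta(X)$ and a fiber-preserving isomorphism $G_b\to G_1$ taking $\mathbf x$ to $\mathbf y$. This makes sense because $G_0$ and $G_b$ agree away from the fiber of $b$.

The empty pair is good. Good pairs are partial isomorphisms, and they remain good under selecting and reordering entries.

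They also have an extension property: *if $X\cup\{u\}$ is legal, there is a bijection $f$ between the fibers over $u$ such that every $((\mathbf x,s),(\mathbf y,f(s)))$ is good.* To see this, choose $b'\in\beta(X\cup\{u\})\subseteq\beta(X)$. Flipping a path from $b'$ to $b$ inside $\beta(X)$ gives an isomorphism $G_{b'}\to G_b$ that fixes $\mathbf x$. Compose it with the given isomorphism and restrict to the fiber over $u$.

**Good pairs preserve the domain.** Suppose that $(\mathbf x,\mathbf y)$ is good and $\mathbf x\in\mathcal T^t$. Record a derivation of $\mathbf x$ as a rooted tree mapped to $G_0$. The tree begins with a path for the seed, rooted at its first node. Each closure step adds a leaf, attached to a current entry adjacent to the candidate. The image is connected, contains $\mathbf x$ and has at most $\ell+t$ edges. Any $\ell+4$ of its nodes therefore lie over a legal set.

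Map the same tree to $G_1$ from the root downward. At each tree node, maintain a good pair consisting of $(\mathbf x,\mathbf y)$ and the images of that node and its parent, if it has one. To map a child, apply the extension property and then drop the grandparent. This uses at most $\ell+4$ entries.

The new map preserves edges, inequalities between nodes and their grandparents, and equalities with the entries of $\mathbf x$. It is thus a derivation of $\mathbf y$ from a non-backtracking seed. The converse direction is symmetric.

**Good pairs preserve colors.** Let $(\mathbf x,\mathbf y)$ be a good pair of states. For every neighbor $u$ of a node of $X$, the set $X\cup\{u\}$ is legal. The extension bijections therefore match $\mathcal S(\mathbf x)$ with $\mathcal S(\mathbf y)$, and corresponding replacements are good. Since good pairs preserve the domain, these bijections also match the sets $\mathcal S^\star$. Induction on the rounds gives $c(\mathbf x)=c(\mathbf y)$.

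For each legal $(\ell+1)$-tuple of $\Gamma$, repeated extension matches all tuples over it in good pairs. Every state lies over such a tuple, so the readouts agree.

A multiset is a sorted state exactly when one of its orderings is a state. Goodness survives reordering and preserves equality patterns. The same induction and counting therefore apply to the sorted variant. □

### A.7 Proof of Proposition 5.4

In every $G_\chi$, a node over $b$ has a neighbor over each neighbor of $b$. So paths of $\Gamma$ lift from any starting node. Since some fiber is a singleton, $G_\chi$ is connected. It contains a cycle, because its part over $F$ has minimum degree at least two.

**Item 1.** Let $F$ be a cycle of length $q=\lambda-2$, and let $\Gamma$ be $F$ with one pendant node. The graphs $G_0,G_1$ have $2q+1\le n$ nodes. Every node is within distance $q/2+1$ of the node over the pendant node. Their diameters, and hence their tree-lengths, are at most $\lambda$.

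If $R+1<q/2$, then for every legal $X$ the graph $F-X$ has a unique component with more than $q/2$ nodes. These components form a refuge. By Lemma 4.3 the readouts agree. Yet the spectra differ, because $\hom(F,\cdot)$ is the trace of the $q$-th power of the adjacency matrix. So determining the spectrum requires $R+1\ge q/2$, that is, $\ell+t\ge\lambda/2-3$.

**The strand construction.** Let $m\ge3$ and $\mu\ge1$, and let $L\ge2\mu$ be a multiple of $\mu$. Take $m$ disjoint paths, called *strands*, whose nodes have heights $0,\dots,L$. We form $F$ in one of two ways.

- *Theta:* identify all nodes of height $0$ into a node $o$, and all nodes of height $L$ into a node $o'$.
- *Ladder:* join consecutive strands by edges at height $0$ and at height $L$.

To obtain $\Gamma$, add a *hub* at each height $\mu,2\mu,\dots,L-\mu$. Join it to each of the $m$ strand nodes of that height by a new path of length $\mu$, called a *spoke*. Spoke nodes have the height of their hub.

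The graphs $G_0,G_1$ have at most $3mL+2^m$ nodes in the theta case and at most $6mL$ nodes in the ladder case. The sets of nodes with heights in $[j\mu,(j+1)\mu]$, for $0\le j<L/\mu$, form a path decomposition. Each bag contains a hub, and by path lifting all its nodes are within distance $3\mu$ of that hub. The tree-length is therefore at most $6\mu$.

We claim that a refuge exists whenever

$$3R<L\qquad\text{and}\qquad\big(\ell+4<m\ \text{ or }\ R<m\mu\big).\tag{4}$$

Call a legal set *low* if all its heights are below $L-R$, and *high* if they all exceed $R$. Its heights differ by at most $R$, so it is low or high. For low $X$, let $\beta(X)$ be the component containing the nodes of height $L$. For high $X$, let it be the component containing those of height $0$.

Suppose that $X$ is both low and high, and meets every strand. Then $|X|\ge m$. A connected subgraph with at most $R$ edges containing $X$ avoids heights $0$ and $L$. It must therefore contain a full spoke to every strand, so $R\ge m\mu$. This contradicts (4).

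Hence a set that is both low and high misses a strand, and the two definitions of $\beta$ agree. Subsets of low sets are low and subsets of high sets are high, so $\beta$ is a refuge.

**Item 2.** Use the theta. We show that $G_0$ and $G_1$ have different numbers of pairs at distance $L$.

First consider the pairs over two given nodes of $\Gamma$, possibly equal, neither of which is $o'$. Take $G_1=G_{o'}$. The graphs agree outside the fiber of $o'$, which is an independent set. As $m\ge3$, any two prescribed coordinates extend to a vector of either parity. So two outside nodes have a common neighbor in that fiber in one graph exactly when they do in the other. All distances between outside nodes therefore agree. Taking $G_1=G_o$ handles the pairs avoiding $o$ in the same way.

Only pairs $a,a'$ over $o,o'$ remain. Take $G_1=G_{o'}$ again. A path of length $L$ between them must follow one strand. It exists exactly when the vectors $a,a'\in\mathbb F_2^m$ agree in some coordinate. The exceptions are the pairs with $a'=a+(1,\dots,1)$, and by parity they occur in exactly one of the two graphs. The SPD profiles thus differ.

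Now take $\mu=\lfloor\lambda/6\rfloor$ and $m=\lfloor\log n\rfloor-1$. Let $L$ be the largest multiple of $\mu$ not exceeding $n/(6m)$. For large $n$, we have $L\ge2\mu$ and $L\ge n/(12\log n)$, and both graphs lie in $\mathcal G(n,\lambda)$.

To separate them, (4) must fail. So either $R\ge n/(36\log n)$, or both $\ell\ge m-4$ and $R\ge m\mu$. Since $\lambda\log n\le n/\log n$, either alternative gives $R=\Omega(\lambda\log n)$.

**Item 3.** Use the ladder. It has treewidth two, so Lemma 4.3 and Section 2.2 show that 2-FWL separates $G_0$ from $G_1$.

First take $\mu=\lfloor\lambda/6\rfloor$, $m=\lfloor\sqrt{n/\mu}/3\rfloor$ and $L=m\mu$. For large $n$, both graphs lie in $\mathcal G(n,\lambda)$. Condition (4) holds unless $R\ge m\mu/3=\Omega(\sqrt{\lambda n})$.

Next take $\mu=1$, $m=\ell+5$ and $L=3R+1$. Then (4) holds and the tree-length is at most $6$. A test that determines the 2-FWL class on $\mathcal G(n,\lambda)$ must therefore satisfy $6(\ell+5)(3R+1)>n$. This gives $\ell(\ell+t)=\Omega(n)$. □

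### A.8 Limitations and future work

These results concern expressive power with injective layers run to stabilization. They make no claim about training or running time. The upper bounds use ordered states, and we have not proved them for sorted states. Our SPD profiles have no cutoff; the profile with cutoff $8$ used in [1] is already visible at constant reach, by Lemma 4.1. The lower bounds assume $\lambda\ge6$, so smaller tree-length, including the chordal case $\lambda=1$, may admit smaller reach.
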